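# When Optimal Information Provision Abandons the Riskiest States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study where a workplace capacity limit is violated when a planner signals publicly about infectious risk so as to maximize the probability of compliance, as in the hybrid work model of Shah, Amin and Jaillet. We assume that the prior density is bounded above and away from zero, and that full disclosure secures compliance above some critical risk but not just below it. With a constant limit, the optimal mechanism also complies above the critical risk. We show that this ceases to hold once the belief required for compliance rises at a positive rate at the critical risk. Unless perfect compliance is feasible, every optimal mechanism then violates the limit with probability one on an interval of the highest risks. The result holds under a more general integral test, which is sharp for slowly rising thresholds. For linear thresholds of small slope $\kappa$, a Lipschitz density and a prior mean below the critical risk, we determine the form of every optimal mechanism and show that it must randomize. The abandoned interval then has probability asymptotic to $C\rho^{2/\kappa}$, with explicit $C$ and $\rho$.

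## 1 Introduction

### 1.1 Motivation

A planner who cannot enforce a capacity limit can still try to meet it by choosing what the public learns about infectious risk. Shah, Amin and Jaillet [1] formulate this as an information design problem. The planner commits to a public signal about a risk parameter $\theta$, workers decide where to work, and the planner maximizes the probability that attendance respects the limit. The limit is *stateless* if it is the same for all $\theta$, and *stateful* if it tightens as $\theta$ grows.

This objective counts violations without asking where they occur. In the stateless case the omission is harmless, because the optimal mechanism gives up only the lowest risks. For the stateful case, [1] gives a linear program for finitely many states and reports an instance in which the optimum is at least as good as full disclosure in every state. We ask whether this is typical. *Does the optimal planner keep the limit in the dangerous states in which telling the truth would have kept it?*

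In Section 2, we express the limit as a threshold $\gamma(\theta)$ that the posterior mean must reach. We assume a prior density bounded above and away from zero, and a critical risk such that full disclosure complies everywhere above it but not just below it.

In Section 3, we show that the answer is no if $\gamma$ has positive slope at the critical risk and perfect compliance is infeasible. Every optimal mechanism then fails with certainty in all sufficiently high states (Theorem 3.1). No convexity is needed, and $\gamma$ may have jumps and other crossings. The slope condition can be weakened to the divergence of an integral, which for slowly rising thresholds is also necessary (Theorem 3.2). We also show that, for thresholds with Lipschitz constant below $1/2$, giving more weight to higher risks cannot restore compliance above the critical risk (Proposition 1).

In Section 4, we consider linear thresholds. For small slopes, a Lipschitz density and a prior mean below the critical risk, we describe all optimal mechanisms (Theorem 4.1) and find the exact asymptotic probability of the abandoned states (Theorem 4.2). Section 5 compares the optimum with benchmarks under a uniform prior. Proofs are in the appendix.

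### 1.2 Related Literature

The problem is one of Bayesian persuasion [3] with a state-dependent, discontinuous payoff. The sequel [2] to [1] treats continuous priors by computing approximately optimal mechanisms for Lipschitz payoffs. Our results concern the exact optimizers of the original indicator objective.

The closest structural results are on adverse selection. Goldstein and Leitner [4] study stress tests with type-dependent reservation prices and obtain nested pools, in which stronger types are matched with weaker ones. Di Giovan Paolo and Higueras [5] maximize the weighted volume of trade with a continuum of types, using the same indicator payoff as ours. With a single crossing and weights that favour high types, their unique optimum is nested and every high type trades. In a market, however, a type whose threshold is missed withdraws and no longer supports the price. A state of nature cannot withdraw. Our results show that this difference makes the nested mechanism suboptimal and reverses the outcome at the top. Our "safe" pairs and their matching equation (6) are those of [4, 5].

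We use the reduction to two-point posteriors of Kolotilin, Corrao and Wolitzky [6], who also give an example in which optimal signals randomize under an atomless prior. Their structural theorems assume smooth payoffs and do not apply here. We take the absence of a duality gap from Dworczak and Kolotilin [7]. We obtain optimal prices from Komlós' theorem [8], a standard device in transport duality [9]. State-by-state payoffs from persuasion are studied in [10, 11], which compare them mainly with the no-information benchmark.

## 2 Model and Problem Formulation

### 2.1 Agent Behavior and Capacity Limits

We recall the model of [1]. The risk parameter $\theta\in\Theta=[0,M]$ has prior $F$ with mean $\mu$. A unit mass of agents is divided into groups. Remote work pays zero. When a mass $m$ works in person, each of its members from group $k$ receives $v_k-\theta c_1(1-m)-c_2(1-m)$. Here $c_1$ is decreasing, $c_2$ is non-increasing, and both vanish at $1$. The equilibrium in-person mass $m(a)$ depends only on the posterior mean $a$, and is continuous and non-increasing in it [1, Proposition 1 and Lemma 3.1].

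The planner wants a remote mass of at least $b(\theta)<1$, where $b$ is non-decreasing. We take $b$ to be left-continuous. The limit is met exactly when the posterior mean is at least
$$\gamma(\theta):=\min\{a\ge0: m(a)\le 1-b(\theta)\}.$$
This *threshold* is non-decreasing and left-continuous. Every positive function with these two properties arises in this way: take one group with $v_1<\gamma(0)$, $c_1(s)=1-s$, $c_2=0$ and $b=1-v_1/\gamma$.

### 2.2 Signalling and Conditional Compliance

A mechanism $\pi$ draws a public signal from a distribution that depends on $\theta$. With $A$ denoting the resulting posterior mean, the planner solves
$$V^*=\max_\pi V(\pi),\qquad V(\pi)=\mathbb P\{A\ge\gamma(\theta)\}.\tag{1}$$
We say that $\pi$ *complies* on a set of states if $\mathbb P\{A\ge\gamma(\theta)\mid\theta\}=1$ almost everywhere on that set. It *fails* on the set if this probability is $0$ almost everywhere there. Since $\mathbb E[A]=\mu$, we have $V^*<1$ whenever $\mathbb E[\gamma(\theta)]>\mu$.

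If $\gamma(\theta)\le\theta$ everywhere, full disclosure is perfect. If $\gamma(M)>M$, every mechanism fails near $M$. We study the case in which the highest states can be protected but some lower states need help.

**(A1)** $F$ has a density $f$ with $0<f_{\min}\le f\le f_{\max}<\infty$.

**(A2)** There are a *critical risk* $z\in(0,M)$ and $\delta_0\in(0,z]$ such that $\gamma(\theta)<\theta$ on $(z,M]$ and $\gamma(\theta)>\theta$ on $(z-\delta_0,z)$.

Monotonicity gives $\gamma(z)=z$. **From now on we subtract $z$ from all states, means and thresholds.** Thus $\Theta=[-L,H]$ with $L=z$ and $H=M-z$, and $\gamma(0)=0$. Our last assumption says that the threshold is not too flat just above the critical risk.

**(A3)** $\displaystyle\int_0^H\frac{\gamma(y)}{y^2}\,dy=\infty$.

Both (A2) and (A3) hold if $\gamma(H)<H$ and the largest fixed point of $\gamma$ is interior, with derivative in $(0,1)$ there.

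It is suggested in [1] that a planner worried about high risks could weight the states unequally. We therefore also consider
$$V^\alpha(\pi)=\mathbb E\big[\alpha(\theta)\,\mathbb I\{A\ge\gamma(\theta)\}\big]\tag{2}$$
for a continuous weight $\alpha>0$. The symbol $V^*$ always refers to (1).

## 3 Information Design for General Thresholds

In Sec. 3.1, we identify the signals that an optimal mechanism can use. In Sec. 3.2, we locate the states in which it fails.

### 3.1 Characterization of Optimal Signals

In this subsection we assume (A1), (A2) and $V^*<1$, and "optimal" refers to (2).

A *pair* $(x,a,y)$, with $x<a<y$ or $x=a=y$, is the distribution on $\{x,y\}$ with mean $a$. Every mechanism can be refined, without changing the law of $(\theta,A)$, so that its posterior is a pair $(X,A,Y)$; see [6] and Appendix A.1. We always work with this refinement.

**Lemma 3.1.** *An optimal mechanism exists. There is a Borel price function $p:\Theta\to[0,\infty]$ with $\int p\,dF=\max_\pi V^\alpha(\pi)$ such that every pair $G=(x,a,y)$ satisfies*
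$$\mathbb E_G[p(\theta)]\ge\mathbb E_G\big[\alpha(\theta)\,\mathbb I\{a\ge\gamma(\theta)\}\big].\tag{3}$$
*Under every optimal mechanism, (3) holds with equality almost surely.*

Fix such a $p$, and put $q=\alpha-p$ and $R=\{x:q(x)>0\}$. Perfect compliance is infeasible, so $\int q\,dF>0$ and $R$ is nonempty. Applying (3) to point masses shows that $x<\gamma(x)\le0$ for all $x\in R$. For $\theta\in\Theta$, $a\ge0$ and $y>0$, define
$$\varphi(\theta)=\sup_{x\in R}\frac{q(x)\,(\theta-\gamma(x))^+}{\gamma(x)-x},\qquad
\Lambda(a)=\sup_{x\in R}\frac{q(x)}{a-x},\qquad
\psi(y)=\alpha(y)+(y-\gamma(y))\,\Lambda(\gamma(y)).\tag{4}$$
Here $\varphi(y)$ is the value of using state $y$ to lift a lower state just to that state's threshold. The quantity $\psi(y)$ is the value of complying at $y$ and using only the surplus $y-\gamma(y)$ to help a lower state.

**Lemma 3.2.** *(i) We have $0<\Lambda(a)\le\Lambda(0)\le\max\alpha/\mathbb E[\theta^+]$. The function $\varphi$ is convex, non-decreasing, and continuous on $(-L,H)$, and $p\ge\varphi$. For $x<0<y$,*
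$$p(x)\ge\alpha(x)-\Lambda(0)|x|,\qquad p(y)\ge\psi(y),\qquad\varphi(y)\ge\Lambda(0)y.$$

*(ii) Under every optimal mechanism, almost surely, $p(\theta)=\varphi(\theta)$ whenever the limit is violated.*

*(iii) Under every optimal mechanism, almost every pair $(x,a,y)$ with $y>0$ has $x\in R$ and is of one of two kinds.*

- *Safe: $a=\gamma(y)$, $\Lambda(a)=q(x)/(a-x)$ and $p(y)=\psi(y)$. Both states comply.*
- *Sacrificial: $a=\gamma(x)<\gamma(y)$ and $p(y)=\varphi(y)=q(x)(y-a)/(a-x)$. Only $x$ complies.*

Hence a state $y>0$ is sacrificed if $\varphi(y)>\psi(y)$ and is safe if $\varphi(y)<\psi(y)$, whichever optimal mechanism is used. The next lemma shows that safe pairs are nested and that their widths determine how fast $\Lambda$ falls.

**Lemma 3.3.** *There is a positive function $\xi$, defined for all but countably many $a>0$, such that*
$$\log\frac{\Lambda(a_1)}{\Lambda(a_2)}=\int_{a_1}^{a_2}\frac{da}{a+\xi(a)}\qquad(0\le a_1\le a_2).\tag{5}$$
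*A safe pair $(x,a',y)$ has $|x|\le\xi(a)$ if $a'\le a$, and $|x|\ge\xi(a)$ if $a'\ge a$.*

If all states just below $0$ were in safe pairs, those pairs would be narrow enough for (A3) to make the integral in (5) diverge at $0$. This is impossible because $\Lambda(0)$ is finite, and we obtain the key lemma.

**Lemma 3.4.** *Assume also (A3), and let $0<\delta\le\delta_0$. If an optimal mechanism complies on $(-\delta,0)$, then with positive probability it announces a sacrificial pair with $X>-\delta$.*

### 3.2 Failure in the Riskiest States

From here on $\alpha\equiv1$, except in Proposition 1.

**Theorem 3.1.** *Assume (A1)–(A3) and $V^*<1$. There is $t\in[0,H)$ such that every optimal mechanism fails on $(t,H]$. More precisely, $A\le0<\gamma(\theta)$ almost surely on $\{\theta>t\}$.*

In the worst states, therefore, agents come to believe that the risk is at most critical on average, although full disclosure would have secured compliance.

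A rough calculation, not used in the proofs, explains why. Take a uniform prior and $\gamma(\theta)=\kappa\theta$, and start from nested safe pairs. States just below $0$ need very little help, so the band $(-\varepsilon,0)$ can be rescued by sacrificing top states with probability of order $\varepsilon^2$. The other rescued states can then move to partners closer to $0$, whose thresholds are lower. These savings compound over all scales between $\varepsilon$ and $H$ and reach order $\varepsilon^{2-\kappa}$. For any $\kappa>0$ they exceed the cost once $\varepsilon$ is small.

The conclusion carries over to fine discretizations of the kind that [1] solves by linear programming.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, cut $\Theta$ into $N$ equal cells. Give each cell its prior mass, its right endpoint as state, and the value of $\gamma$ at its left endpoint as threshold. Under any optimal mechanisms for these finite problems, the probability that the state exceeds $t$ and the limit is met tends to $0$ as $N\to\infty$.*

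For slowly rising thresholds, (A3) is the exact dividing line.

**Theorem 3.2.** *Assume (A1) and $\mu<0$. Let $\gamma=\kappa\eta$, where $\eta$ is a fixed non-decreasing, $1$-Lipschitz function with $\eta(0)=0$. For all sufficiently small $\kappa>0$:*

*(i) if $\int_0^H\eta(y)y^{-2}dy=\infty$, every optimal mechanism fails on an interval $(t,H]$ with $t<H$;*

*(ii) if $\int_0^H\eta(y)y^{-2}dy<\infty$, every optimal mechanism complies on $(0,H]$.*

For example, growth like $y/\log(1/y)$ just above the critical risk leads to failure at the top, while growth like $y^{1.01}$ does not. We next consider whether reweighting the states is a remedy.

**Proposition 1.** *Assume (A1)–(A3) and $V^*<1$, and let $\alpha>0$ be continuous. No maximizer of $V^\alpha$ complies on $(-\delta,H]$ for any $\delta\in(0,\delta_0]$. If $\alpha$ is non-decreasing and $\gamma$ has a Lipschitz constant below $1/2$, no maximizer complies on $(0,H]$.*

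## 4 Information Design for Linear Thresholds

We now take $\gamma(\theta)=\kappa\theta$ with $0<\kappa<1$, so that (A2) and (A3) hold.

**Proposition 2.** *Assume (A1) and $V^*<1$. There is a cutoff $t\in[0,H)$ such that every optimal mechanism complies on $(0,t)$ and fails on $(t,H]$. If $\kappa<1/2$, then $t>0$. If $V^*\le2-1/\kappa$, then $t=0$.*

Markov's inequality gives $V^*\le(\mu+L)/((1-\kappa)L)$. So when $\kappa>1/2$ and the prior mean is low enough, the optimal mechanism fails in almost *every* state in which full disclosure succeeds.

For small slopes we can describe the whole mechanism under one more assumption.

**(A4)** $f$ is Lipschitz and $\mu<0$.

Let $u_0\in(0,L)$ solve $\mathbb E[\theta\mid\theta>-u_0]=0$. In the stateless case $\kappa=0$, it is optimal to announce only whether $\theta>-u_0$ [1, Theorem 3.1].

**Theorem 4.1.** *Assume (A1) and (A4), let $\kappa>0$ be sufficiently small, and let $t$ be the cutoff of Proposition 2. Up to null sets, every optimal mechanism has the following form, for some $0<\varepsilon<u_*<L$ with $u_*=u_0+O(\kappa)$.*

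*(i) It complies on $(-u_*,t)$ and fails elsewhere.*

*(ii) Each $y\in(\varepsilon^2/t,\,t)$ is in a safe pair with $-u(y)$, where*
$$f(-u)\,u'=\frac{(1-\kappa)\,y\,f(y)}{\kappa y+u},\qquad u(\varepsilon^2/t)=\varepsilon,\qquad u(t)=u_*.\tag{6}$$

*(iii) There is a decreasing bijection $w:(0,\varepsilon)\to(t,H)$ such that each state $-u\in(-\varepsilon,0)$ is randomized between a sacrificial pair with $w(u)$ and a safe pair with $u^2/w(u)$. Both have positive probability.*

In (iii), the distance of a state from the critical risk is the geometric mean of the distances of its two partners. The two pairs have different means, so no deterministic mechanism is optimal. In particular, no monotone partitional mechanism is optimal.

We now compute the probability $\sigma=1-F(t)$ of the abandoned top states. For $u\in[0,u_0]$, let $Z(u)\ge0$ solve $\int_{-u}^{Z(u)}\theta\,dF=0$, and set
$$B=\frac{\mathbb E[\theta^+]+\int_0^{u_0}Z(u)f(-u)\,du}{u_0f(-u_0)},\qquad
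J=\int_0^{u_0}\Big(1-\frac{f(-u)}{f(Z(u))}\Big)\frac{du}{u+Z(u)}.$$

**Theorem 4.2.** *Under (A1) and (A4), as $\kappa\downarrow0$,*
$$\sigma\sim C\rho^{2/\kappa},\qquad \rho=\frac{H}{H+u_0},\qquad C=\frac{f(0)(H+u_0)^2}{2H}\exp\Big(2+\frac{2B}{H+u_0}-2J\Big).$$

Thus $\sigma$ is positive for every small $\kappa>0$, yet vanishes faster than any power of $\kappa$. No power series expansion around the stateless solution can detect it.

## 5 Comparison with Benchmarks

Let the prior be uniform on $[-L,H]$ with $H<L$, and let $\gamma(\theta)=\kappa\theta$. Besides the two benchmarks of [1], we consider the nested mechanism of [4, 5]. It pairs each $y>0$ with $-(1-\kappa)y$, which gives posterior mean $\kappa y$, and reveals the remaining states.

**Proposition 3.** *For this prior, as $\kappa\downarrow0$,*
$$H-t\sim2e^3H\,4^{-1/\kappa},\qquad V^*=\frac{(2-\kappa)H}{M}+(\kappa+o(\kappa))\,\sigma.$$

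For small $\kappa$ the four mechanisms compare as follows.

| Mechanism | $V(\pi)$ | Complies on |
|---|---|---|
| No information | $0$ | no states |
| Full information | $H/M$ | $(0,H]$ |
| Nested | $(2-\kappa)H/M$ | $(-(1-\kappa)H,\,H]$ |
| Optimal | $(2-\kappa)H/M+(\kappa+o(\kappa))\sigma$ | $(-u_*,t)$ |

Relative to the nested mechanism, the optimal planner accepts one violation in the worst states to avoid about $1+\kappa$ violations in mild ones.

## 6 Concluding Remarks

Under (A1)–(A3), a mechanism that maximizes compliance either never fails or always fails in the most dangerous states. The analysis suggests two remedies. A slowly rising threshold can be flattened at the critical risk (Theorem 3.2). Alternatively, compliance above the critical risk can be imposed as a constraint, which in the uniform example costs exponentially little as the slope tends to zero. Our converse and our full description of the optimum are limited to small slopes, and we leave the full description for larger slopes open.

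## References

[1] S. Shah, S. Amin, and P. Jaillet, "Optimal information provision for strategic hybrid workers," arXiv:2205.02732, 2022.

[2] S. Shah, S. Amin, and P. Jaillet, "Information design for hybrid work under infectious disease transmission risk," arXiv:2312.04073, 2023.

[3] E. Kamenica and M. Gentzkow, "Bayesian persuasion," *American Economic Review*, vol. 101, no. 6, pp. 2590–2615, 2011.

[4] I. Goldstein and Y. Leitner, "Stress tests and information disclosure," *Journal of Economic Theory*, vol. 177, pp. 34–69, 2018.

[5] A. Di Giovan Paolo and J. Higueras, "Persuasion in lemons markets," arXiv:2510.01413, 2025.

[6] A. Kolotilin, R. Corrao, and A. Wolitzky, "Persuasion and matching: Optimal productive transport," arXiv:2311.02889, 2023.

[7] P. Dworczak and A. Kolotilin, "The persuasion duality," *Theoretical Economics*, vol. 19, 2024. Numbering follows the 2019 version, arXiv:1910.11392.

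[8] J. Komlós, "A generalization of a problem of Steinhaus," *Acta Math. Acad. Sci. Hungar.*, vol. 18, pp. 217–229, 1967.

[9] M. Beiglböck, M. Nutz, and N. Touzi, "Complete duality for martingale optimal transport on the line," *Annals of Probability*, vol. 45, no. 5, pp. 3038–3074, 2017.

[10] L. Doval and A. Smolin, "Persuasion and welfare," arXiv:2109.03061, 2023.

[11] J. Zhang, S. Zheng, R. Paes Leme, and Z. S. Wu, "Ex-post individually rational Bayesian persuasion," arXiv:2312.04973, 2023.

## Appendix

Statements about the states and pairs used by a mechanism are meant almost surely. We write $D=(f_{\max}/f_{\min})^{1/2}$.

### A.1 Proof of Lemma 3.1

We first describe the refinement. Let $G$ be a posterior with mean $a$.

- If $\theta=a$, announce $(a,a,a)$.
- If $\theta<a$, draw $y$ with law proportional to $(y-a)^+dG(y)$ and announce $(\theta,a,y)$.
- If $\theta>a$, draw $x$ with law proportional to $(a-x)^+dG(x)$ and announce $(x,a,\theta)$.

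The two normalizing constants agree, so the posterior odds of $x$ against $y$ are $(y-a):(a-x)$, as required.

Both states of a pair have positive posterior probability. Hence an event determined by the pair is null as soon as its intersection with $\{\theta=X\}$, or with $\{\theta=Y\}$, is null. In particular, $X$ and $Y$ have absolutely continuous laws. Also, every non-negative function $\chi$ of the pair satisfies the *balance identity*
$$\mathbb E[\chi\,(A-\theta)^+]=\mathbb E[\chi\,(\theta-A)^+].\tag{7}$$

For an arbitrary posterior $G$ with mean $a$, let $W(G)$ be the right side of (3). Since $\gamma$ is lower semicontinuous, the set $\{(\theta,a):a\ge\gamma(\theta)\}$ is closed. So $W$ is bounded and weakly upper semicontinuous. For such a $W$ on a compact state space, the maximum of $\mathbb E[W]$ over mechanisms is attained. It equals the infimum of $\int p\,dF$ over continuous $p$ with $\int p\,dG\ge W(G)$ for all $G$ [7, Proposition 1 and the paragraph following it].

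Take a minimizing sequence $p_n$. Testing on point masses gives $p_n\ge0$, so the sequence is bounded in $L^1(F)$. By Komlós' theorem [8], an $L^1$-bounded sequence has a subsequence whose Cesàro means converge almost everywhere. Let $p$ be the pointwise upper limit of these means.

Inequality (3) involves only two values of $p$, with non-negative coefficients, so it survives both averaging and the upper limit. Fatou's lemma gives $\int p\,dF\le\max V^\alpha$. Taking expectations in (3) under an optimal mechanism gives the reverse inequality, and hence equality in (3) almost surely. $\blacksquare$

### A.2 Proof of Lemma 3.2

For $x<a<y$ with $a\ge\gamma(x)$ and $p(x)<\infty$, inequality (3) reads
$$p(y)-\alpha(y)\,\mathbb I\{a\ge\gamma(y)\}\ \ge\ q(x)\,\frac{y-a}{a-x}.\tag{8}$$

(i) Let $x\in R$. The choice $a=\gamma(x)$ gives $p\ge\varphi$, and the choice $a=\gamma(y)$ for $y>0$ gives $p(y)\ge\psi(y)$. Since $\gamma(x)\le0$, we have $\varphi(y)\ge\Lambda(0)y$ for $y>0$. Therefore $\Lambda(0)\mathbb E[\theta^+]\le\int p\,dF\le\max\alpha$.

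The function $\varphi$ is a supremum of convex non-decreasing functions and is finite almost everywhere. So it is finite and continuous on $(-L,H)$. The remaining claims follow from the definition of $\Lambda$.

(ii), (iii) Consider a pair with equality in (3). If $a<\gamma(x)$, then $p=0=\varphi$ at both states. If $x=a=y$ and this state complies, then $p(y)=\alpha(y)$. Neither case can occur when $y>0$, since then $p(y)\ge\psi(y)>\alpha(y)$.

In the remaining case $x$ complies and (8) is an equality.

Suppose $y$ does not comply. Then either $p(y)=0=\varphi(y)$, which excludes $y>0$, or $x\in R$. If $x\in R$, the right side of (8) is strictly decreasing in $a$. So $p(y)\ge\varphi(y)$ forces $a=\gamma(x)$ and $p(y)=\varphi(y)$.

Suppose $y>0$ complies. The left side of (8) is positive, so $x\in R$. In the same way, $p(y)\ge\psi(y)$ forces $a=\gamma(y)$, $\Lambda(a)=q(x)/(a-x)$ and $p(y)=\psi(y)$. $\blacksquare$

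### A.3 Proof of Lemma 3.3

The function $g(a)=1/\Lambda(a)=\inf_{x\in R}(a-x)/q(x)$ is an infimum of affine functions with slopes at least $1/\max\alpha$. It is therefore concave, increasing and continuous on $[0,\infty)$, with $g'>0$ wherever the derivative exists. By Lemma 3.2, $g(0)>0$.

At points of differentiability put $\xi(a)=g(a)/g'(a)-a$. This is positive because $g(a)\ge g(0)+ag'(a)$. Integrating $g'/g$ gives (5).

For a safe pair $(x,a',y)$, the line $a\mapsto(a-x)/q(x)$ lies above $g$ and touches it at $a'$. If $a\le a'$, then $g'(a)\ge1/q(x)$, and so $g(a)/g'(a)\le a-x$. If $a\ge a'$, then $g'(a)\le1/q(x)$, and concavity gives
$$g(a)\ge g(a')+(a-a')g'(a)\ge(a-x)g'(a).\qquad\blacksquare$$

### A.4 Proof of Lemma 3.4

Suppose the conclusion is false. A state $\theta\in(-\delta,0)$ complies, so $A\ge\gamma(\theta)>\theta$ and $\theta=X<Y$. We cannot have $Y\in(-\delta,0)$, because then $A<Y<\gamma(Y)$ and the state $Y$ would violate the limit. Also $\mathbb P\{Y=0\}=0$. Thus $Y>0$, and every state in $(-\delta,0)$ is in a safe pair.

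Let $\delta'=\min\{\delta/D,H\}$. Fix $y\in(0,\delta')$ and $a\in(0,\gamma(y))$ with $\xi(a)$ defined, and put $u=\min\{\xi(a),\delta\}$. By Lemma 3.3, a safe pair with $|X|<u$ has $\gamma(Y)=A<a<\gamma(y)$, and hence $Y<y$. Apply (7) to the indicator of these pairs. Since $A\ge0$ on them,
$$f_{\min}\,u^2/2\le f_{\max}\,y^2/2.$$
So $u\le Dy<\delta$, which gives $\xi(a)\le Dy$ and $a+\xi(a)\le(D+1)y$.

For fixed $a$, this bound holds for every $y<\delta'$ with $\gamma(y)>a$. Therefore
$$\frac{D+1}{a+\xi(a)}\ge\int_0^{\delta'}\frac{\mathbb I\{\gamma(y)>a\}}{y^2}\,dy.$$
Integrating over $a\in(0,H)$ and using (5) and (A3), we obtain
$$(D+1)\log\frac{\Lambda(0)}{\Lambda(H)}\ge\int_0^{\delta'}\frac{\gamma(y)}{y^2}\,dy=\infty.$$
This contradicts Lemma 3.2(i). $\blacksquare$

### A.5 Proof of Theorem 3.1 and Corollary 3.1

By (A3) and monotonicity, $\gamma(y)>0$ for all $y>0$. By Lemma 3.2, it suffices to find $t\in[0,H)$ with $\varphi>\psi$ on $(t,H]$.

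*Case 1: $\varphi(0)\ge1$.* Let $s$ be a subgradient of $\varphi$ at $0$. For $x\in R$ we have $q(x)\le1-\varphi(x)\le s|x|$, so $0<\Lambda(0)\le s$. For $y>0$,
$$\psi(y)\le1+s(y-\gamma(y))<1+sy\le\varphi(y).$$
Thus $t=0$ works.

*Case 2: $\varphi(0)<1$.* By Lemma 3.2(i) and $p(0)\ge1$, there is $0<\delta<\min\{\delta_0,H\}$ with $p>\varphi$ on $(-\delta,\delta)$. By Lemma 3.2(ii), optimal mechanisms comply there.

Put $\delta_1=\min\{\delta,\ \delta\gamma(\delta)/L\}$. Lemma 3.4 provides a sacrificial pair $(x,\gamma(x),t)$ with $-\delta_1<x<0$ and $t<H$. Since $p(t)=\varphi(t)$, we have $t\ge\delta$, and so $\delta_1/t\le\gamma(t)/L$.

Let $s=q(x)/(\gamma(x)-x)$. The line $s(\theta-\gamma(x))$ lies below $\varphi$ and meets it at $t$. Hence
$$s=\frac{\varphi(t)}{t-\gamma(x)}>\frac{\Lambda(0)\,t}{t+\delta_1}\ge\frac{\Lambda(0)\,L}{L+\gamma(t)}\ge\Lambda(\gamma(t)),$$
where the last step follows from (4) and $R\subset[-L,0)$. Since $\gamma$ is non-decreasing, $\Lambda$ is non-increasing and $\psi(t)\le p(t)=\varphi(t)$, every $y>t$ satisfies
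$$\psi(y)\le\psi(t)+(y-t)\Lambda(\gamma(t))<\varphi(t)+(y-t)s\le\varphi(y).$$
This proves the theorem.

For the corollary, rounding states up and thresholds down can only help, so each finite problem has value at least $V^*$. Let $\theta_N$ be the left endpoint of the realized cell and $A_N$ the posterior mean under an optimal mechanism. Then $\mathbb E[\theta_N\mid A_N]=A_N-M/N$. So any weak limit point of the laws of $(\theta_N,A_N)$ is the law of $(\theta,A)$ under a mechanism for $F$.

That mechanism is optimal, because $\{a\ge\gamma(\theta)\}$ is closed. By the theorem it gives probability zero to the closed set $\{a\ge\gamma(\theta),\ \theta\ge t\}$. The claim follows from the portmanteau theorem, since the cell containing $t$ has vanishing mass. $\blacksquare$

### A.6 Proof of Theorem 3.2

Take $\kappa<\min\{1/2,|\mu|/L\}$. Then (A2) holds, and $V^*<1$ because $\gamma\ge-\kappa L>\mu$. Part (i) is now Theorem 3.1.

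For (ii), note that $\varphi(0)\le\kappa/(1-\kappa)<1=\psi(0+)$ and that $\psi$ is continuous. It suffices to show that $\varphi<\psi$ on $(0,H)$. If this is false, let $T\in(0,H)$ be the first point at which $\varphi=\psi$. All states in $(0,T)$ are then in safe pairs.

Fix $a\in(0,\gamma(T))$ with $\xi(a)$ defined, and let $y=\max\{s:\gamma(s)\le a\}\in(0,T)$. By Lemma 3.3, safe pairs with $Y<y$ have $|X|\le\xi(a)$. Applying (7) to these pairs gives
$$(1-\kappa)f_{\min}\,y^2/2\le f_{\max}\,\xi(a)\,(a+\xi(a)).$$
Hence
$$\frac1{a+\xi(a)}\le\frac{2D}{y}=2D\Big(\frac1T+\int_0^T\frac{\mathbb I\{\gamma(s)>a\}}{s^2}\,ds\Big).$$
Integrating over $a\in(0,\gamma(T))$ and using (5), we get
$$\log\frac{\Lambda(0)}{\Lambda(\gamma(T))}\le2D\kappa\Big(1+\int_0^H\frac{\eta(s)}{s^2}\,ds\Big)=O(\kappa).$$
Since $\Lambda(0)\le1/\mathbb E[\theta^+]$, it follows that $\psi(T)\ge1+T\Lambda(0)-O(\kappa)$.

On the other hand, $q(x)\le\Lambda(0)|x|$ and $\gamma(x)-x\ge(1-\kappa)|x|$ on $R$. So
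$$\varphi(T)\le\Lambda(0)\,\frac{T+\kappa L}{1-\kappa}=T\Lambda(0)+O(\kappa).$$
The constants depend only on $F$ and $\eta$. For small $\kappa$ this contradicts $\varphi(T)=\psi(T)$. $\blacksquare$

### A.7 Proof of Proposition 1

A maximizer that complies on $(-\delta,0)$ uses sacrificial pairs by Lemma 3.4, so it does not comply on $(0,H]$. This proves the first claim.

For the second, let $\kappa<1/2$ be a Lipschitz constant of $\gamma$. On $R$ we have $q(x)\le\alpha(0)$ and $|\gamma(x)|\le\kappa|x|$. Hence $\varphi(0)\le\alpha(0)\kappa/(1-\kappa)<\alpha(0)$. By Lemma 3.2(i), $p>\varphi$ on some interval $(-\delta,0)$. Every maximizer complies there by Lemma 3.2(ii), and the first claim applies. $\blacksquare$

### A.8 Proof of Proposition 2

If $\varphi(0)\ge1$, Case 1 of A.5 gives $t=0$.

If $\varphi(0)<1$, convexity shows that $(\varphi(y)-1)/y$ is strictly increasing on $(0,H)$ and tends to $-\infty$ as $y\downarrow0$. The function $(\psi(y)-1)/y=(1-\kappa)\Lambda(\kappa y)$ is positive and non-increasing, and $\varphi>\psi$ near $H$ by A.5. So $\varphi-\psi$ changes sign exactly once, at some $t\in(0,H)$ with $\varphi(t)=\psi(t)$.

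Finally, $\varphi(0)=\frac{\kappa}{1-\kappa}\sup_Rq$, and $1-V^*=\int q\,dF\le\sup_Rq\le1$. Thus $\varphi(0)<1$ if $\kappa<1/2$, and $\varphi(0)\ge1$ if $V^*\le2-1/\kappa$. $\blacksquare$

### A.9 Proof of Theorem 4.1

Let $\kappa$ be small, so that $V^*<1$ as in A.6 and $0<t<H$. Constants in $O(\cdot)$ depend only on $F$. Fix an optimal mechanism, and write $[u,y]$ for a pair with lower state $-u$ and upper state $y>0$. By Lemma 3.2, its lower state maximizes over $R$ the quantity
$$\frac{q(-u)}{\kappa y+u}\ \text{ if the pair is safe},\qquad q(-u)\,\frac{y+\kappa u}{u}\ \text{ if it is sacrificial}.\tag{9}$$

*Step 1: the complying states.* On $[-L,-\kappa L]$ we have $\varphi=0$. On $(-\kappa L,0)$ we have $\varphi\le\kappa/(1-\kappa)$ and $p\ge1-O(\kappa)$. By Lemma 3.2(ii), the mechanism complies on $(-\kappa L,0)$, and $q=1$ at any negative state that violates the limit.

A complying negative state is the lower state of a pair with $Y>A\ge-\kappa L$. As at the start of A.4, this forces $Y>0$. So a negative state complies exactly when $Y>0$.

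In (9), the factors multiplying $q$ are strictly decreasing in $u$. Hence $q<q(X)\le1$ on $(X,0)$ whenever $Y>0$. Let $u_*$ be the essential supremum of $|X|$ on $\{Y>0\}$. Then $q<1$ on $(-u_*,0)$, so the mechanism complies there, and it fails below $-u_*$. With Proposition 2 this proves (i).

The event $\{\theta>-u_*\}=\{Y>0\}$ is determined by the signal, so
$$\int_{-u_*}^H\theta\,dF=\mathbb E[A;\,Y>0]=O(\kappa).$$
Therefore $u_*=u_0+O(\kappa)<L$.

*Step 2: the sacrificial pairs.* For a sacrificial pair $[u,y]$, the inequalities $\varphi(y)\ge\psi(y)$ and $q\le1$ give
$$1\le\frac{y+\kappa u}{(1-\kappa)u}-\frac{(1-\kappa)y}{\kappa y+u}=\frac{\kappa\,(y+u)^2}{(1-\kappa)\,u\,(\kappa y+u)}.$$
Thus $u/(y+u)=O(\sqrt\kappa)$. Let $\varepsilon>0$ be the essential supremum of $|X|$ over sacrificial pairs, so that $\varepsilon=O(\sqrt\kappa)$. The upper state has posterior probability $(1-\kappa)u/(y+u)$, so $\sigma=O(\sqrt\kappa)$ and $t\to H$.

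Given two pairs $[u,y]$ and $[u',y']$, test each maximum in (9) at the lower state of the other pair. Multiplying the two inequalities cancels $q$ and yields
$$\begin{aligned}(u'-u)(y-y')&\ge0&&\text{if both are sacrificial},\\ (u'-u)(uu'-yy')&\ge0&&\text{if $[u,y]$ is safe and $[u',y']$ is sacrificial}.\end{aligned}\tag{10}$$
By the first line, sacrificial pairs match $|X|$ and $Y$ in decreasing order. Both have atomless laws, and the upper states fill $(t,H]$. Hence $Y=w(|X|)$, where, by (7), the function $w:[0,\varepsilon]\to[t,H]$ is given by
$$1-F(w(u))=\mathbb E\Big[\frac{(1-\kappa)|\theta|}{Y+\kappa|\theta|};\ -u<\theta<0,\ \text{the pair is sacrificial}\Big].\tag{11}$$
This function is non-increasing, with $w(0)=H$, $w(\varepsilon)=t$ and Lipschitz constant $O(\varepsilon)$. In particular, $H-t=O(\varepsilon^2)$.

*Step 3: randomization.* Let $S\subset[0,\varepsilon]$ be the support of $|X|$ over sacrificial pairs. It contains $\varepsilon$, and it contains $0$ by Lemma 3.4. By continuity, the second line of (10) holds for all $u'\in S$ with $y'=w(u')$.

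Taking $u'=\varepsilon$ shows that a safe pair $[u,y]$ with $u<\varepsilon$ has $y\le u\varepsilon/t$. The odds of its lower state against its upper state are then $(1-\kappa)y/(\kappa y+u)=O(\varepsilon)$.

Suppose $S$ has a gap $(u_1,u_2)$ with $u_1,u_2\in S$. Then $w(u_1)=w(u_2)$ by (11), and every state in $(-u_2,-u_1)$ is in a safe pair. By (10), the upper state of that pair lies in $[u_1^2/w(u_1),\,u_2^2/w(u_1)]$, an interval of length $O(\varepsilon(u_2-u_1))$. These pairs can hold lower states of total probability only $O(\varepsilon^2(u_2-u_1))$. For small $\kappa$ this is less than $f_{\min}(u_2-u_1)$, a contradiction. So $S=[0,\varepsilon]$, and $w$ is strictly decreasing.

Letting $u'\to u$ from both sides in (10), we find that a safe pair with $u<\varepsilon$ has $y=r(u):=u^2/w(u)$. Taking $u'=\varepsilon$, we find that a safe pair with $u>\varepsilon$ has $y>y_1:=\varepsilon^2/t$. Thus all states in $(0,y_1)$ are paired through the increasing Lipschitz map $r$, which satisfies $2u/H\le r'(u)=O(\varepsilon)$ almost everywhere. By (7), for almost every $u\in(0,\varepsilon)$,
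$$\mathbb P\{\text{the pair is safe}\mid\theta=-u\}=\frac{(1-\kappa)\,r(u)\,f(r(u))\,r'(u)}{(\kappa r(u)+u)\,f(-u)}.$$
This probability is positive and $O(\varepsilon^2)$, which proves (iii). Substituting the estimate into (11) also gives
$$\sigma=\frac{(1-\kappa)f(0)\,\varepsilon^2}{2H}\,\big(1+O(\varepsilon)\big).\tag{12}$$

*Step 4: the nested pairs.* The states in $(y_1,t)$ and $(-u_*,-\varepsilon)$ are matched with each other in safe pairs. By Lemma 3.3, the partner of almost every such $y$ is $-u(y)$, where $u(y)=\xi(\kappa y)$ is non-decreasing.

By (7), the map $u$ carries the measure $\frac{(1-\kappa)yf(y)}{\kappa y+u(y)}\,dy$ on $(y_1,t)$ to the measure $f(-s)\,ds$ on $(\varepsilon,u_*)$. Both densities are positive and bounded. So $u$ agrees almost everywhere with the increasing homeomorphism that equates the two distribution functions. Differentiating that equality gives (6). $\blacksquare$

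### A.10 Proof of Theorem 4.2

We keep the notation of A.9 and compute $\varphi(t)$ in two ways.

First, $q=1$ almost everywhere below $-u_*$, so $\Lambda(\kappa t)\ge1/(\kappa t+u_*)$. Letting $y\uparrow t$ in $\Lambda(\kappa y)\le1/(\kappa y+u(y))$ gives equality. Hence
$$\varphi(t)=\psi(t)=(t+u_*)\,\Lambda(\kappa t).$$

Second, (4) gives $(1-\kappa)\varphi(t)\ge t\Lambda(0)\ge t\Lambda(\kappa y_1)$. For a sacrificial pair $[u,w(u)]$, the bound $q(-u)\le(\kappa y_1+u)\Lambda(\kappa y_1)$ gives
$$(1-\kappa)\,\varphi(w(u))\le\Lambda(\kappa y_1)\,\frac{(\kappa y_1+u)(w(u)+\kappa u)}{u}.$$
Letting $u\uparrow\varepsilon$, we conclude that $(1-\kappa)\varphi(t)=t\Lambda(\kappa y_1)(1+O(\kappa\varepsilon))$.

Combining the two expressions with (5) yields
$$\int_{y_1}^t\frac{dy}{\kappa y+u(y)}=\frac1\kappa\log\frac{(1-\kappa)(t+u_*)}{t}+O(\varepsilon).$$
By (6), the integrand can be written as
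$$\frac1{\kappa y+u}=\frac{d}{dy}\log(y+u)-\Big(1-\frac{f(-u)}{f(y)}\Big)\frac{u'}{y+u}.$$
Let $Z_\kappa$ be the inverse of $u(\cdot)$. Define $J_\kappa$ as $J$ is defined, with $Z_\kappa$ in place of $Z$ and the integral taken over $(\varepsilon,u_*)$. Its integrand is bounded uniformly in $\kappa$, because $f$ is Lipschitz and at least $f_{\min}$. Since $y_1=O(\varepsilon^2)$, we obtain
$$\log\frac{t+u_*}{\varepsilon}=J_\kappa+\frac1\kappa\log\frac{(1-\kappa)(t+u_*)}{t}+O(\varepsilon).\tag{13}$$
As $(t+u_*)/t\to1/\rho>1$, this shows that $\varepsilon$ is exponentially small in $1/\kappa$. The same then holds for $H-t$.

It remains to pass to the limit in (13). Equation (6) can be rearranged as
$$yf(y)-uf(-u)u'=\kappa y\big(f(y)+f(-u)u'\big).$$
Integrating from $y_1$ to $y$ gives
$$\int_{-u(y)}^{y}\theta\,dF=\kappa\Big(\int_{y_1}^y sf(s)\,ds+\int_\varepsilon^{u(y)}Z_\kappa(s)f(-s)\,ds\Big)+O(\varepsilon^2).$$
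The right side is $O(\kappa)$, so $Z_\kappa\to Z$ pointwise on $(0,u_0)$. By bounded convergence, $J_\kappa\to J$.

At $y=t$ the left side equals $\int_{u_*}^{u_0}sf(-s)\,ds+O(\varepsilon^2)$. Hence $u_*=u_0-\kappa B+o(\kappa)$. Substituting into (13), we find
$$\varepsilon\sim(H+u_0)\exp\Big(1+\frac{B}{H+u_0}-J\Big)\rho^{1/\kappa},$$
and (12) completes the proof. $\blacksquare$

### A.11 Proof of Proposition 3

For the uniform prior we have $u_0=H$, $Z(u)=u$, $B=H$, $J=J_\kappa=0$ and $H-t=M\sigma$. Theorem 4.2 gives the first claim.

Differentiation shows that $(u-(1-\kappa)y)(u+y)^{1-\kappa}$ is constant along solutions of (6). At $y_1$ it equals $\varepsilon^{2-\kappa}(1+O(\varepsilon))$. Evaluating it at $t$, and then using (13) and (12), we get
$$u_*-(1-\kappa)t=\frac{\varepsilon^2}{t+u_*}\Big(\frac{t+u_*}{\varepsilon}\Big)^{\kappa}(1+O(\varepsilon))=\frac{(1-\kappa)\varepsilon^2}{t}(1+O(\varepsilon))=2(H-t)(1+O(\varepsilon)).$$
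By Theorem 4.1(i),
$$MV^*=t+u_*=(2-\kappa)H+(\kappa+O(\varepsilon))(H-t).$$
Since $\varepsilon=o(\kappa)$, the second claim follows. $\blacksquare$
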